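\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}

\title{A few checkpoints and frozen noise can replace\\ the retraining of Optical Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optical Neural Networks (ONNs) are commonly trained in a simulator, at a guessed noise level. Kosmella, Stabile and Sanders showed that a line search on the chip gives some improvement when the guess is nearly right. We ask how many networks must be trained in advance for such searches to compete with full retraining at every noise level.

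The answer does not depend on the size of the network. Under Gaussian noise, $k$ checkpoints in which only the biases are adjusted come within $\Delta/k$ of the global optimum throughout an interval of noise levels. Here $\Delta$ is the increase of the optimal loss over that interval. No convexity or differentiability is needed. The constant $1$ is optimal, even if the stored weights may be combined linearly. One line search per checkpoint attains the bound in expectation, and its direction is a frozen sample of the noise.

We also determine the scope of this phenomenon. Without tuning, a network of width $n$ can need of order $\sqrt n$ checkpoints. Among additive noise laws with a density, the bound holds for all networks and losses exactly when the law is self-decomposable. It thus holds for Laplace noise and fails for uniform noise. It also fails when two Gaussian noise levels are unknown.
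\end{abstract}

\section{Introduction}

The energy spent on machine learning has renewed interest in analog computers. Optical Neural Networks (ONNs) are prominent among them, because light can carry out large linear transformations quickly and cheaply. Their neurons are noisy, however, and gradients are hard to obtain on the device. Parameters are therefore usually learned \emph{in silico}, with simulated noise, and then copied to the chip.

The simulated noise level is a guess, and the true level varies between chips and over time. Kosmella, Stabile and Sanders \cite{KSS} proposed an inexpensive remedy, Gradient-Informed Fine-Tuning (GIFT). Write $\J_s(w)$ for the loss of parameters $w$ at noise level $s$. GIFT trains to a stationary point $\hat w$ at a level $\hat s$, estimates the direction $\partial_s\nabla_w\J_{\hat s}(\hat w)$ in the simulator, and searches along it \emph{in situ}. They prove that the loss strictly decreases, under a condition that restricts the mismatch. The decrease is not quantified, and it is not compared with what retraining would achieve.

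In this paper we make that comparison. \emph{How many lines must be prepared in silico so that, whatever the true noise level, one of them contains a nearly optimal network?} One might expect the number to grow with the network. The loss is nonconvex, its minimizers can jump as $s$ varies, and the laws of $N$ Gaussian noise sources are almost mutually singular once their levels differ by much more than a fraction $N^{-1/2}$. We show that the number does not grow, and we find the exact worst-case trade-off between stored weights and loss.

\subsection{Summary of results}

We use the model of \cite{KSS}, which is recalled in Section~\ref{sec:prelim}. The parameters $w=(W,b)$ consist of weight matrices $W=(W^{(1)},\dots,W^{(L)})$ from an admissible set $H$, and unconstrained biases $b$. The output for input $x$ and noise $z\in\R^N$ is $M(x,w,z)$. Given data $(X,Y)$ and a loss function $\phi\ge0$, let
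\[
\J_s(w)=\E\,\phi\bigl(Y,M(X,w,sZ)\bigr),\qquad \J^*(s)=\inf_w\J_s(w).
\]
The coordinates of $Z$ are independent of each other and of the data. They are standard normal unless stated otherwise. An \emph{instance} is a choice of architecture, activation, $H$, data and loss.

The true level $s_t$ lies in a given interval $I=[s_-,s_+]$, where $0<s_-<s_+$. Our standing assumption is that $\J^*$ is finite and continuous on $I$; see Lemma~\ref{lem:cont}. Put $\Delta=\max_I\J^*-\min_I\J^*$. A set $\mathcal C$ of candidate parameters is compared with retraining through
\[
\gap_s(\mathcal C)=\inf_{w\in\mathcal C}\J_s(w)-\J^*(s),\qquad
\Gap(\mathcal C)=\sup_{s\in I}\gap_s(\mathcal C).
\]
For $k\ge1$, define
\begin{align*}
G_k&=\inf_{W_1,\dots,W_k\in H}\Gap\bigl(\{w: W\in\{W_1,\dots,W_k\}\}\bigr),\\
G_k^{\rm lin}&=\inf_{\dim U\le k}\Gap\bigl(\{w: W^{(L)}\in U\}\bigr).
\end{align*}
The first quantity describes $k$ checkpoints with adjustable biases. The second allows much more: the last weight matrix ranges over a linear space $U$, and all other layers may be retrained. Clearly $G_k^{\rm lin}\le G_k$.

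\subsubsection{Result 1: The exact price of storing only $k$ checkpoints}

\begin{theorem}\label{thm:main}
Fix $I$ and $k\ge1$.
\begin{enumerate}
\item[(a)] In every instance, $\J^*$ is nondecreasing and $G_k\le\Delta/k$.
\item[(b)] For every $\eta\in(0,1)$, some instance has $G_k^{\rm lin}\ge(1-\eta)\Delta/k>0$.
\item[(c)] Some instance has $G_k\ge\J^*(s_+)/(5k)>0$.
\end{enumerate}
The instances in (b) and (c) are fully connected three-layer softplus networks with squared loss and weights in a box.
\end{theorem}

Taking suprema over the instances with $\Delta>0$, we obtain
\[
\sup\frac{G_k}{\Delta}=\sup\frac{G_k^{\rm lin}}{\Delta}=\frac1k .
\]
In the worst case, then, interpolating or extrapolating the weights gains nothing. Part (c) shows that the order $1/k$ remains correct when the gap is measured against the entire loss.

\subsubsection{Result 2: A line search along frozen noise finds the biases}

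Let $z^{\mathrm w,(\ell)}$ and $z^{\mathrm a,(\ell)}$ be the parts of $z$ that are added before and after the activation in layer $\ell$. Let $D_W(z)$ be the direction in parameter space whose weight components are zero and whose bias components are
\begin{equation}\label{eq:direction}
z^{\mathrm w,(\ell)}+W^{(\ell)}z^{\mathrm a,(\ell-1)},\qquad \ell=1,\dots,L.
\end{equation}
It requires neither data nor backpropagation. By continuity and Theorem~\ref{thm:main}(a), there are levels $s_-=s_0<s_1<\dots<s_k=s_+$ with
\begin{equation}\label{eq:levels}
\J^*(s_j)-\J^*(s_{j-1})=\Delta/k,\qquad j=1,\dots,k.
\end{equation}
Algorithm~\ref{alg:frost}, which we call FROST, combines these ingredients. Like GIFT, it uses only forward passes on the chip and is not told $s_t$.

\begin{algorithm}[ht]
\caption{Frozen-noise Shift Tuning (FROST)}\label{alg:frost}
\begin{algorithmic}[1]
\Require Levels as in \eqref{eq:levels}, a tolerance $\eta>0$, a mesh $h>0$, integers $r,K\ge1$
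\Statex \textbf{Preparation, \emph{in silico}:}
\State For $1\le j\le k$, train $w_j=(W_j,b_j)$ so that $\J_{s_j}(w_j)\le\J^*(s_j)+\eta$
\State For $1\le j\le k$ and $1\le i\le r$, draw independent standard normal $\xi_{ji}\in\R^N$
\Statex \textbf{Line searches, \emph{in situ}:}
\For{all $j,i$ and $\alpha\ge0$ with $\alpha^2\in hs_j^2\,\mathbb N_0$ and $\alpha^2\le s_j^2-s_{j-1}^2$}
\State Average the loss of $w_j+\alpha D_{W_j}(\xi_{ji})$ over $K$ independent samples
\EndFor
\State \Return a candidate $w_f$ with the smallest average
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lines}
Let $\eps=\Delta/k+\eta$, and let $\mathcal L$ be the union of the $kr$ lines $w_j+\R\,D_{W_j}(\xi_{ji})$.
\begin{enumerate}
\item[(a)] For every $s\in I$ and $\lambda>0$,
\[
\E\gap_s(\mathcal L)\le\eps,\qquad \Prob[\gap_s(\mathcal L)\ge\lambda\eps]\le\lambda^{-r}.
\]
\item[(b)] Suppose that $V\ge\eps$ and $\E[\phi(Y,M(X,w_j,s_jZ))^2]\le V^2$ for all $j$. Put $\kappa=2+2r\log(V/\eps)$. Then $\E[\Gap(\mathcal L)^r]\le k\kappa\eps^r$, and some realization of the directions satisfies
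\[
\Gap(\mathcal L)\le\kappa^{1/r}\eps .
\]
\item[(c)] FROST tests at most $Q=r(k+2h^{-1}\log(s_+/s_-))$ candidates. If $0\le\phi\le1$ and $Nh^2\le1$, then for every $s_t\in I$,
\[
\E\J_{s_t}(w_f)\le\J^*(s_t)+\eps+h\sqrt N+\sqrt{2\log(2Q)/K}.
\]
\end{enumerate}
\end{theorem}

Part (a) concerns one chip, and $r=1$ already gives the bound in expectation. Part (b) provides one set of lines for all chips simultaneously. Its factor $\kappa^{1/r}$ is below $6$ once $r\ge\log\log(eV/\eps)$, and tends to $1$ as $r\to\infty$. Part (c) covers, for example, the classification error.

In the other direction, the last weight matrices on any $k$ lines span a space of dimension at most $2k$. By Theorem~\ref{thm:main}(b), no rule for choosing $k$ lines can guarantee $\Gap\le C\Delta/k$ with $C<1/2$. Thus $\Delta/k$ is also the right order for $k$ lines, up to the double logarithm.

\subsubsection{Result 3: The \emph{in situ} step cannot be dropped}

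\begin{theorem}\label{thm:table}
There is a constant $C_I>0$ with the following property. For every $n\ge6400$ there is an instance with widths $(n,n,1)$, activation $\sigma(u)=u^2$, squared loss and $\Delta\le1+s_+^2$, in which every finite set $\mathcal C$ with $\Gap(\mathcal C)\le1/10$ has at least $C_I\sqrt n$ elements.
\end{theorem}

This applies to all parameter vectors, including those trained on a mixture of noise levels. With bias tuning, a number of checkpoints independent of $n$ suffices.

\subsubsection{Result 4: Characterization of the noise laws that can be frozen}

Let the coordinates of $Z$ now have any common law $\nu$ with a density. Recall that $\zeta\sim\nu$ is \emph{self-decomposable} if, for each $\rho\in(0,1)$, it has the law of $\rho\zeta+R$ for some $R$ independent of $\zeta$ \cite{Sato}.

\begin{theorem}\label{thm:laws}
Fix $I$ and $k\ge1$.
\begin{enumerate}
\item[(a)] If $\nu$ is self-decomposable, then Theorem~\ref{thm:main}(a) holds.
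\item[(b)] If it is not, then some instance with $0\le\phi\le1$ has $G_k\ge1/3$.
\item[(c)] If $\nu$ is uniform on $[-1,1]$, then some three-layer softplus network with squared loss and weights in a box has $G_k\ge\frac19\sup\J^*>0$.
\item[(d)] The conclusion of (c) also holds for Gaussian noise if one group of input coordinates has its own unknown level $s'$. The suprema are then taken over $(s,s')\in I^2$.
\end{enumerate}
\end{theorem}

The simulations in \cite{KSS} use three additive laws: Gaussian, Laplace and uniform. The Laplace law is self-decomposable, because its characteristic function $\hat\nu$ satisfies $\hat\nu(t)/\hat\nu(\rho t)=\rho^2+(1-\rho^2)\hat\nu(t)$. So the first two laws admit libraries of checkpoints whose size is independent of the network, and the third does not.

\subsubsection{Conceptual explanation of Theorems \ref{thm:main} and \ref{thm:lines}}

Additive noise enters a neuron at the same place as its bias. A chip that is quieter than the simulator can therefore have the missing noise written into its biases. On average over this one draw, it then performs exactly as in the simulator. Each checkpoint thus serves all lower noise levels. Checkpoints need only be spaced evenly in optimal loss, however far the minimizer moves in between. This gives a global counterpart to the advice, derived in \cite{KSS} from a linear example, to overestimate the noise slightly.

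A typical draw is also good. No draw can beat $\J^*(s)$, so an average close to $\J^*(s)$ forces most draws to be close to it.

\subsubsection{Example comparing the two directions}

The direction \eqref{eq:direction} cannot be replaced by that of GIFT. We verify the following in Appendix~\ref{app:example}.

\begin{example}\label{ex:gift}
Let $\theta=s_+^2-s_-^2$ and $C,\eta>0$. Take widths $(1,n,1)$, unconstrained weights, $\sigma(u)=u^3-3s_-^2u$ and squared loss. Let $X=n\Xi$ and $Y=B(\Xi^3+3\theta\Xi)$, with $\Xi$ standard normal. For suitable $B$ and $n$ there is a stationary point $\hat w$ of $\J_{s_+}$ with $\J_{s_+}(\hat w)\le\J^*(s_+)+\eta$ such that
\[
\gap_{s_-}\bigl(\hat w+\operatorname{span}\{\partial_s^j\nabla_w\J_{s_+}(\hat w):j\ge1\}\bigr)\ge C,
\]
whereas $\E\gap_s(\hat w+\R\,D_{\hat W}(\xi))\le\theta+\eta$ for standard normal $\xi$ and every $s\in I$.
\end{example}

\subsection{Related literature}

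\paragraph{Noise mismatch in analog networks}
The model and the idea of a precomputed line search come from \cite{KSS}. Wang, Borras, Klein and Fr\"oning \cite{VANT} address a fleet of differently noisy devices by training one network on randomized noise levels, and compare it empirically with training at the matched level. Bias-only correction has been used against quantization error \cite{FAG}. We know of no earlier bound, independent of network size, on the gap between fine-tuning and global retraining across noise levels.

\paragraph{Emulating worse hardware}
Closest in spirit is the work of Vadlamani, Englund and Hamerly \cite{VEH}. They train a maximally faulty interferometer mesh and transfer it exactly to better meshes, and they note the resulting monotonicity. Their errors are static, and their comparison with ideal hardware is numerical.

The averaging step that we use is classical. In the theory of stochastic resonance, it shows that the best noise to add to a fixed detector, for minimal error probability, is a constant \cite{KMCV}. The role of convolution factors in comparing location experiments, and the exceptional behavior of uniform noise, are also classical \cite{Lehmann}. Our contributions are the exact trade-off, its realization by lines uniformly in the noise level, and converses that hold for every number of checkpoints. The instance in Theorem~\ref{thm:table} is inspired by the sensitivity of energy detectors to noise uncertainty \cite{TS}.

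\paragraph{Approximating solution paths}
For objectives that are concave in a parameter, of order $\eps^{-1/2}$ solutions give an $\eps$-optimal path \cite{GMLS}. See \cite{Ndiaye} for regularization paths and \cite{DGG} for approximation by basis functions. These results use concavity, convexity or smoothness assumptions that the objectives considered here need not satisfy.

\paragraph{Maximal inequalities}
Theorem~\ref{thm:lines}(b) uses Rota's martingale argument \cite{Rota} for the Ornstein--Uhlenbeck semigroup. A dimension-free weak $(1,1)$ maximal inequality would remove $V$ from the existence statement; that inequality is listed as open in \cite{WYZZZ}. We instead reduce the dependence on $V$ by taking tensor powers.

\section{Preliminaries}\label{sec:prelim}

\subsection{Modeling Optical Neural Networks}

Fix widths $d_0,\dots,d_L$ and a Borel activation $\sigma$, acting coordinatewise. A noise vector
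\[
z=(z^{\mathrm a,(0)},z^{\mathrm w,(1)},\dots,z^{\mathrm a,(L-1)},z^{\mathrm w,(L)})
\]
has $N=\sum_{\ell=1}^L(d_{\ell-1}+d_\ell)$ coordinates. As in \cite[Section 2.1]{KSS}, set $A^{(0)}=x+z^{\mathrm a,(0)}$ and
\begin{equation}\label{eq:model}
P^{(\ell)}=W^{(\ell)}A^{(\ell-1)}+b^{(\ell)}+z^{\mathrm w,(\ell)},\qquad
A^{(\ell)}=\sigma(P^{(\ell)})+z^{\mathrm a,(\ell)} .
\end{equation}
The output is $M(x,w,z)=P^{(L)}$. The loss $\phi$ is any nonnegative Borel function. \emph{Squared loss} means $\phi(y,\hat y)=\|y-\hat y\|^2$, and \emph{softplus} means $\sigma(u)=\log(1+e^u)$.

\subsection{Modeling physical limitations}

The nonempty set $H$ is arbitrary. It may express bounded, nonnegative, quantized or orthogonal weights. The biases, in contrast, are unconstrained. This agrees with the fine-tuning step of \cite{KSS}, although their analysis of training confines the biases to a box as well.

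FROST needs only modest headroom. By \eqref{eq:direction} and $\alpha\le s_j$, each bias moves by a centered Gaussian amount. Its standard deviation is at most that of the noise added directly to the same pre-activation during training.

\subsection{Modeling \emph{in silico} training}

We treat training as a routine that reaches the optimum up to a tolerance $\eta$. Section~\ref{sec:variants} removes this idealization. The next lemma, proved in Appendix~\ref{app:cont}, verifies the standing assumption for every instance constructed in this paper.

\begin{lemma}\label{lem:cont}
Suppose that $\J^*$ is finite at some level. It is then finite and continuous on $(0,\infty)$ in each of the following cases:
(i) $\phi$ is bounded;
(ii) the loss is squared, $\sigma$ is Lipschitz, $H$ is bounded and $\nu$ has finite variance;
(iii) the loss is squared, $\sigma$ is a polynomial and $\nu$ is Gaussian.
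\end{lemma}

\section{Analysis of FROST}

\subsection{Ideas behind FROST}

\begin{lemma}\label{lem:freeze}
For all $x,z,z'$ and $w=(W,b)$,
\begin{equation}\label{eq:absorb}
M(x,w+D_W(z),z')=M(x,w,z+z').
\end{equation}
Consequently, if $R$ is independent of $Z$ and the data, and $sZ+R$ has the law of $s'Z$, then
\begin{equation}\label{eq:freeze}
\E\J_s(w+D_W(R))=\J_{s'}(w).
\end{equation}
\end{lemma}

\begin{proof}
Eliminating $A^{(\ell-1)}$ from \eqref{eq:model} gives
\[
P^{(\ell)}=W^{(\ell)}\sigma(P^{(\ell-1)})+b^{(\ell)}+z^{\mathrm w,(\ell)}+W^{(\ell)}z^{\mathrm a,(\ell-1)},
\]
with $x$ in place of $\sigma(P^{(0)})$. So the output depends on $b$ and $z$ only through $w+D_W(z)$. Since $D_W$ is linear, \eqref{eq:absorb} follows. Tonelli's theorem then gives \eqref{eq:freeze}.
\end{proof}

For Gaussian noise and $s\le s'$, we may take $R=\sqrt{s'^2-s^2}\,\xi$ with $\xi$ standard normal. Only the length of the shift depends on $s$, which is why a line suffices.

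\subsection{Why one direction serves many noise levels}

For standard normal $\xi$ and $s\in[s_{j-1},s_j]$, define
\begin{equation}\label{eq:excess}
g_{j,s}(\xi)=\J_s\Bigl(w_j+\sqrt{s_j^2-s^2}\,D_{W_j}(\xi)\Bigr)-\J^*(s_{j-1}),\qquad g_j=g_{j,s_{j-1}}\ge0.
\end{equation}
Let $T_\rho g(\xi)=\E_{\xi'}\,g(\rho\xi+\sqrt{1-\rho^2}\,\xi')$ be the Ornstein--Uhlenbeck operator, where $\xi'$ is an independent copy of $\xi$. We claim that
\begin{equation}\label{eq:OU}
g_{j,s}=T_\rho g_j,\qquad \rho^2=\frac{s_j^2-s^2}{s_j^2-s_{j-1}^2}.
\end{equation}
Indeed, the noise frozen in $T_\rho g_j(\xi)$ is $\sqrt{s_j^2-s^2}\,\xi+\sqrt{s^2-s_{j-1}^2}\,\xi'$. By \eqref{eq:freeze}, averaging over $\xi'$ raises the level from $s_{j-1}$ to $s$.

Controlling a line at all noise levels is therefore a question about a maximal function. We use the following form of Rota's inequality, proved in Appendix~\ref{app:max}.

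\begin{lemma}\label{lem:max}
Let $\xi$ be standard normal in any dimension. Let $g\ge0$ satisfy $\E g(\xi)\le m$ and $\E g(\xi)^2\le Bm^2$, where $m>0$ and $B\ge1$. Then
\[
\E\sup_{0\le\rho\le1}T_\rho g(\xi)\le m(2+\log B).
\]
\end{lemma}

\subsection{Proofs of the guarantees}

\subsubsection{Proof of Theorems \ref{thm:main}(a) and \ref{thm:laws}(a)}

Let $\nu$ be self-decomposable, as the Gaussian law is, and let $s\le s'$. Applying the definition coordinatewise gives a vector $R$ as in Lemma~\ref{lem:freeze}. Since $D_W(R)$ changes only biases, \eqref{eq:freeze} implies
\begin{equation}\label{eq:mono}
\inf_{b'}\J_s(W,b')\le\J_{s'}(W,b)\qquad\text{for all }(W,b).
\end{equation}
Hence $\J^*$ is nondecreasing, and levels as in \eqref{eq:levels} exist. Choose $w_j$ as in Algorithm~\ref{alg:frost}. For $s\in[s_{j-1},s_j]$, inequality \eqref{eq:mono} yields
\[
\inf_{b'}\J_s(W_j,b')\le\J^*(s_j)+\eta=\J^*(s_{j-1})+\Delta/k+\eta\le\J^*(s)+\Delta/k+\eta .
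\]
Let $\eta\downarrow0$. \qed

\subsubsection{Proof of Theorem \ref{thm:lines}}

Let $s\in[s_{j-1},s_j]$. By monotonicity of $\J^*$ and by \eqref{eq:freeze},
\begin{equation}\label{eq:basic}
0\le\gap_s(\mathcal L)\le\min_{i\le r}g_{j,s}(\xi_{ji}),\qquad
\E g_{j,s}(\xi)=\J_{s_j}(w_j)-\J^*(s_{j-1})\le\eps .
\end{equation}
Part (a) follows from Markov's inequality and independence.

For (b), note that $0\le g_j(\xi)$ is at most a conditional expectation of a variable distributed as $\phi(Y,M(X,w_j,s_jZ))$, by \eqref{eq:absorb}. Jensen's inequality gives $\E g_j(\xi)^2\le V^2$. Apply Lemma~\ref{lem:max} on $\R^{rN}$ to the function $\prod_{i\le r}g_j(\xi_{ji})$, with $m=\eps^r$ and $B=(V/\eps)^{2r}$. As $T_\rho$ acts on each factor separately,
\[
S_j:=\sup_{0\le\rho\le1}\prod_{i\le r}T_\rho g_j(\xi_{ji})\qquad\text{satisfies}\qquad \E S_j\le\kappa\eps^r .
\]
By \eqref{eq:OU} and \eqref{eq:basic}, $\Gap(\mathcal L)^r\le\max_jS_j$. Summing over $j$ gives the first assertion. Different $S_j$ depend on disjoint sets of draws, so we can choose the draws to make every $S_j\le\kappa\eps^r$. This gives the second.

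For (c), a line through $w_j$ carries at most
\[
1+h^{-1}(1-s_{j-1}^2/s_j^2)\le1+2h^{-1}\log(s_j/s_{j-1})
\]
candidates, and these bounds sum to $Q$. Let $s_t\in[s_{j-1},s_j]$ and take the largest grid value $\alpha$ with $\alpha^2\le s_j^2-s_t^2$. Then $\tilde s^2:=s_t^2+\alpha^2=(1-h')s_j^2$ for some $0\le h'<h$. By \eqref{eq:freeze}, the candidate $w_j+\alpha D_{W_j}(\xi_{j1})$ has expected loss $\J_{\tilde s}(w_j)$. The $\chi^2$-divergence of $\tilde sZ$ from $s_jZ$ is
\[
(1-h'^2)^{-N/2}-1\le(1-Nh^2/2)^{-1}-1\le Nh^2,
\]
where we used $N\ge2$ and Bernoulli's inequality. By Cauchy--Schwarz,
\[
\J_{\tilde s}(w_j)\le\J_{s_j}(w_j)+h\sqrt N\le\J^*(s_t)+\eps+h\sqrt N .
\]
Given the directions, each evaluation error is sub-Gaussian with variance proxy $1/(4K)$, by Hoeffding's lemma. The largest absolute error thus has mean at most $\sqrt{\log(2Q)/(2K)}$. Selecting the empirically best candidate costs at most twice this amount. \qed

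\subsection{Imperfect training and unknown $\J^*$}\label{sec:variants}

Identity \eqref{eq:freeze} does not require optimality. Suppose that some training routine returns $w(s)$ at level $s$, and that $v(s)=\J_s(w(s))$ is finite and continuous, with oscillation $\Delta_v$ on $I$. Let $s_j$ be the largest level in $I$ with $v(s_j)\le\min v+j\Delta_v/k$. Given $s$, take the least $j\ge1$ with $v(s)\le\min v+j\Delta_v/k$. Then $s\le s_j$, and the frozen line through $w(s_j)$ contains a point with expected loss $v(s_j)\le v(s)+\Delta_v/k$. So $k$ lines compete in expectation with rerunning that routine.

Locating the levels \eqref{eq:levels} may take more than $k$ training runs. This is avoidable when the levels of a fleet of chips follow a known atomless law on $I$. Let $s_j$ be its $j/k$-quantile, with $s_0=s_-$ and $s_k=s_+$. The argument for \eqref{eq:basic} bounds the expected gap, averaged over the fleet, by
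\[
\eta+\frac1k\sum_{j=1}^k\bigl(\J^*(s_j)-\J^*(s_{j-1})\bigr)=\eta+\frac{\Delta}{k}.
\]
Exactly $k$ runs are then used.

\section{Worst-case study of fine-tuning}

\subsection{Networks that must choose between tasks}

A \emph{task} is a pair $(\Theta,X)$, where $\Theta$ is a uniform sign and $X$ is a random vector with finitely many values. A \emph{setting} specifies the law of the noise. In this subsection the noise coordinates are independent and centered, with variance at most $s_+^2$.

Let $\tilde X$ be $X$ plus input noise, and let $\psi=\E[\Theta\mid\tilde X]$. The \emph{advantage} $\E|\psi|$ equals the total variation distance between the laws of $\tilde X$ given $\Theta=1$ and given $\Theta=-1$. Our tasks depend on a size parameter $n$. We call a task \emph{readable} in a setting if its advantage tends to $1$ as $n\to\infty$, and \emph{hidden} if it tends to $0$. In both cases $\E\psi^2$ has the same limit.

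\begin{lemma}\label{lem:spike}
For every $\tau>0$ there is a task that is readable under Gaussian noise of any level $s<\tau$, and hidden at any level $s>\tau$.
\end{lemma}

This is the classical threshold for detecting a single spike; see, e.g., \cite{IS}. Appendix~\ref{app:spike} gives a short proof. The next lemma builds a network with room for only $p$ out of $m$ tasks.

\begin{lemma}\label{lem:bottle}
Take finitely many settings, indexed by $j$, and $m$ tasks, indexed by $i$. Suppose that in setting $j$, task $i$ is either readable ($\chi_{ij}=1$) or hidden ($\chi_{ij}=0$). Let $\lambda_1,\dots,\lambda_m>0$ and $1\le p\le m$, and put
\[
\Lambda_j=\max_{|S|\le p}\sum_{i\in S}\lambda_i\chi_{ij},\qquad
\Reg_j(\Pi)=\Lambda_j-\sum_i\lambda_i\chi_{ij}\Pi_{ii}.
\]
There is a softplus instance with widths $(d_0,d_1,p,m)$, squared loss, and $H$ a box centered at $0$, such that in each setting $j$,
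\begin{equation}\label{eq:bottle}
\Bigl|\J^*-\sum_i\lambda_i-o_j+\Lambda_j\Bigr|\le1,\qquad
\J(w)-\J^*\ge\Reg_j(\Pi)-2\quad\text{for all }w.
\end{equation}
Here $o_j\in[0,ms_+^2]$ is the total variance of the output noise, and $\Pi$ is the orthogonal projection onto the range of $W^{(3)}$.
\end{lemma}

\begin{proof}
Take the tasks independent, concatenate their inputs, and let $Y=(\sqrt{\lambda_i}\Theta_i)_{i\le m}$. Fix a setting $j$ and write $q_i=\E\psi_i^2$. Choose $n$ so large that $\sum_i\lambda_i|q_i-\chi_{ij}|\le1/2$ in every setting. With $\hat Y=W^{(3)}A^{(2)}+b^{(3)}$, we have $\J(w)=o_j+\E\|Y-\hat Y\|^2$.

The vector $(\mathrm{Id}-\Pi)\hat Y$ is constant, and $\Pi\hat Y$ is a function of $\tilde X$ and of independent noise. Moreover, $Y$ is centered, and $\E[Y\mid\tilde X]$ has independent centered coordinates $\sqrt{\lambda_i}\psi_i$. Hence
\[
\E\|Y-\hat Y\|^2\ge\E\|Y\|^2-\E\bigl\|\Pi\,\E[Y\mid\tilde X]\bigr\|^2=\sum_i\lambda_i-\sum_i\lambda_iq_i\Pi_{ii}.
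\]
Since $0\le\Pi_{ii}\le1$ and $\tr\Pi\le p$, we obtain
\begin{equation}\label{eq:lower}
\J(w)\ge\sum_i\lambda_i+o_j-\Lambda_j+\Reg_j(\Pi)-\tfrac12,\qquad \Reg_j(\Pi)\ge0 .
\end{equation}

For a matching upper bound, let $S$ attain $\Lambda_j$. By \cite[Theorem 1]{Hornik}, if $\Psi$ is continuous, bounded and nonconstant, then the functions $\Psi(\langle a,\cdot\rangle+c)$ span a dense subspace of $L^2$ of any finite measure on $\R^{d_0}$. Use $\Psi(u)=u_+-(u-1)_+$. For large $d_1$, this gives a network with activation $u_+$ and no hidden noise whose second-layer neurons approximate the nonnegative functions $1+\psi_i$, $i\in S$, in $L^2$. Let its last layer output the resulting approximation of $\sqrt{\lambda_i}\psi_i$ for $i\in S$, and $0$ otherwise. Its squared error is arbitrarily close to $\sum_i\lambda_i-\sum_{i\in S}\lambda_iq_i$.

Now multiply $W^{(1)},b^{(1)},b^{(2)}$ by $\Gamma$, divide $W^{(3)}$ by $\Gamma$, and run the noisy softplus network. Because $|\sigma(u)-u_+|\le\log2$, the vector $\hat Y$ converges in $L^2$ to the preceding output as $\Gamma\to\infty$. So some $w$ has $\J(w)\le\sum_i\lambda_i+o_j-\Lambda_j+1$. Choose $d_1$ and the box large enough for all settings, giving spare neurons zero outgoing weights. Together with \eqref{eq:lower}, this proves \eqref{eq:bottle}.
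\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}

The settings are Gaussian levels $s_-=t_0<\dots<t_k=s_+$. The number $\delta>0$ will be large.

\paragraph{Linear spaces of weights}
Take $p=1$ and tasks $0,\dots,k$, with task $i$ readable at $t_j$ if $i\ge j$ and hidden otherwise. Lemma~\ref{lem:spike} provides these. Let $\lambda_i=\lambda+(k-i)\delta$ with $\lambda\ge\delta$, so that $\Lambda_j=\lambda_j$. If $W^{(3)}=0$, then $\Reg_j\ge\delta$. Otherwise $\Pi=uu^T$ for the unit vector $u$ along $W^{(3)}$, and
\[
\Reg_j(\Pi)=\lambda_j-\sum_{i\ge j}\lambda_iu_i^2\ge\lambda\sum_{i<j}u_i^2+\delta\sum_{i>j}u_i^2 .
\]
Say that $u$ \emph{serves} $j$ if $\Reg_j(uu^T)\le(1-\eta/2)\delta$. This forces $u_j^2\ge\eta/2$, and $u_i^2\le\delta/\lambda$ for $i<j$.

Consider a square matrix whose $j$th row serves $j$, for each $j=0,\dots,k$. Every permutation other than the identity uses an entry below the diagonal. The determinant therefore has modulus at least
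\[
(\eta/2)^{(k+1)/2}-(k+1)!\sqrt{\delta/\lambda}.
\]
Fix the ratio $\lambda/\delta$ so that this is positive. A space of dimension at most $k$ then cannot contain vectors serving all $k+1$ settings. By \eqref{eq:bottle} and monotonicity of $\J^*$,
\[
G_k^{\rm lin}\ge(1-\eta/2)\delta-2,\qquad \Delta\le k\delta+(k+1)s_+^2+2 .
\]
Also $\Delta\ge k\delta-2$. Taking $\delta$ large proves (b).

\paragraph{A gap relative to the entire loss}
Take $p=k$ and $m=2k$. For $1\le i\le k$, let $\lambda_i=2\delta$, and let task $i$ be readable at $t_j$ if $i>j$ and hidden otherwise. The other $k$ tasks have weight $\delta$ and are always readable. Then $\Lambda_j=(2k-j)\delta$, and $\tr\Pi\le k$ gives
\[
\Reg_j(\Pi)\ge\delta\sum_{i\le j}\Pi_{ii}+\delta\sum_{j<i\le k}(1-\Pi_{ii}).
\]
For $j<j'$, the terms with $i=j'$ show that $\Reg_j(\Pi)+\Reg_{j'}(\Pi)\ge\delta$. A checkpoint fixes $\Pi$, so it has $\Reg_j(\Pi)<\delta/2$ in at most one of the $k+1$ settings. Hence
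\[
G_k\ge\delta/2-2,\qquad 2k\delta-1\le\J^*(s_+)\le2k\delta+2ks_+^2+1 .
\]
Taking $\delta$ large proves (c). \qed

\subsection{Proof of Theorem \ref{thm:table}}

Write $v=s^2$, $v_-=s_-^2$ and $\gamma=4v_-/\sqrt n\le v_-/20$. Let $Y$ be a uniform sign. Let $X=0$ if $Y=-1$, and $X\sim\mathcal N(0,\gamma\,\mathrm{Id}_n)$ if $Y=1$. The weights are unconstrained. The zero network shows that $\Delta\le1+s_+^2$. We only use levels in the window
\begin{equation}\label{eq:window}
v_-\le v\le\min\{s_+^2,1.1\,v_-\}.
\end{equation}

\paragraph{The optimal loss}
Take $W^{(1)}=\Gamma\,\mathrm{Id}_n$, $b^{(1)}=0$, and all entries of $W^{(2)}$ equal to $2\beta/(\gamma n\Gamma^2)$. As $\Gamma\to\infty$, the output converges in $L^2$ to $2\beta\|A^{(0)}\|^2/(\gamma n)+b^{(2)}$ plus output noise. Choose $b^{(2)}$ so that the mean of this limit given $Y$ is $\beta Y$. Its conditional variance is at most
\[
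v+\frac{8\beta^2(v+\gamma)^2}{\gamma^2n}\le v+\tfrac23\beta^2 .
\]
With $\beta=3/5$, we find $\J^*(s)\le v+(1-\beta)^2+\frac23\beta^2=v+2/5$.

\paragraph{The loss of fixed parameters}
Fix $w$. Write $W^{(1)}W^{(1)T}=O\operatorname{diag}(\mu_i)O^T$ with $O$ orthogonal, and put $p_i=\mu_i/(1+\mu_i)\in[0,1]$. Then
\[
P^{(1)}=b^{(1)}+O\operatorname{diag}(\sqrt{1+\mu_i})\,U,
\]
where, given $Y$, the $U_i$ are independent centered Gaussians with variances $v+\gamma p_i\mathbf 1\{Y=1\}$. The output is $U^TFU+\langle a,U\rangle+c$ plus independent centered noise of variance at least $v$. The symmetric matrix $F$, the vector $a$ and the number $c$ depend only on $w$.

Now put $\beta=\frac\gamma2\sum_ip_iF_{ii}$. Given $Y$, the output has mean $c+v\tr F+\beta(1+Y)$ and variance at least $v+2v^2\|F\|^2$, where $\|F\|$ is the Frobenius norm. With $f=v_-\|F\|$, it follows that
\begin{equation}\label{eq:energy}
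\J_s(w)-v\ge(c+\beta+v\tr F)^2+(1-\beta)^2+2f^2 .
\end{equation}
Since $|p_i-\frac12|\le\frac12$, Cauchy--Schwarz also gives $\beta\le f+\frac\gamma4|\tr F|$.

Suppose that $w$ is within $1/10$ of optimal at some $v$ in the window. The right side of \eqref{eq:energy} is then at most $1/2$, so
\[
1-\tfrac\gamma4|\tr F|\le(1-\beta)+f\le\sqrt{\tfrac32}\sqrt{(1-\beta)^2+2f^2}\le\tfrac{\sqrt3}2<\tfrac78 .
\]
Thus $|\tr F|\ge1/(2\gamma)$. Every such $v$ also satisfies $|c+\beta+v\tr F|\le1/\sqrt2$. These $v$ therefore lie in an interval of length at most $2\sqrt2\gamma<12v_-/\sqrt n$. Covering \eqref{eq:window} takes at least $C_I\sqrt n$ such intervals, where $C_I=\frac1{12}\min\{s_+^2/s_-^2-1,\frac1{10}\}$. \qed

\subsection{Fine-tuning under other noise models}

\subsubsection{Proof of Theorem \ref{thm:laws}(c) and (d)}

In each case we first find settings $0,\dots,k$ and, for each $i$, a task that is hidden in setting $i$ and readable in all the others.

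\paragraph{Uniform noise}
Choose levels $t_0<\dots<t_k<2t_0$ in $I$. Task $i$ has $n$ coordinates
\[
X_l=2t_i(K_l+\Theta/4),
\]
where the $K_l$ are independent and uniform on $\{1,\dots,n^2\}$. At level $t_i$ and given $\Theta$, each $\tilde X_l$ is uniform on an interval of length $2t_in^2$. Changing $\Theta$ moves this interval by $t_i$. The advantage is thus at most $n/(2n^2)$, and the task is hidden.

At a level $t_j\ne t_i$ and given $\Theta$, the variables $\sin(\pi\tilde X_l/t_i)$ are independent with mean
\[
\Theta\,\frac{\sin(\pi t_j/t_i)}{\pi t_j/t_i}.
\]
This is nonzero because $t_j/t_i$ is not an integer. By the law of large numbers, the task is readable.

\paragraph{Two Gaussian levels}
Choose $t_0<\dots<t_k$ in $I$, and let setting $j$ be $(s,s')=(t_j,t_{k-j})$. Task $i$ encodes one sign twice, conditionally independently, using Lemma~\ref{lem:spike}. The first copy has noise level $s$ and a threshold just below $t_i$. The second has level $s'$ and a threshold just below $t_{k-i}$. The first is readable if $j<i$, and the second if $j>i$. If $j=i$, both are hidden. So is the pair, since total variation is subadditive over products.

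\paragraph{Amplification}
Given independent tasks, concatenate their inputs and multiply their signs. The functions $\psi$, and hence the advantages, multiply. For each of the $m=2^{k+1}$ subsets of settings, we thus obtain a task that is readable on that subset and hidden elsewhere. For the full subset, use $X=n\Theta$.

Apply Lemma~\ref{lem:bottle} to these $m$ tasks with $p=m/2$ and all $\lambda_i=\delta$. The set $S_j$ of tasks readable in setting $j$ has $m/2$ elements, and $|S_j\cap S_{j'}|=m/4$ for $j\ne j'$. Therefore
\[
\Reg_j(\Pi)+\Reg_{j'}(\Pi)\ge m\delta-\delta\bigl(\tr\Pi+|S_j\cap S_{j'}|\bigr)\ge m\delta/4 .
\]
Each checkpoint has $\Reg_j(\Pi)<m\delta/8$ in at most one setting, so $G_k\ge m\delta/8-2$. The zero network gives $\sup\J^*\le m\delta+ms_+^2$, and the output noise makes $\J^*$ positive. Take $\delta$ large. \qed

\subsubsection{Proof of Theorem \ref{thm:laws}(b)}

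Let $\zeta\sim\nu$. For $t>0$, let $\mathcal M_t$ be the convex set of laws of $t\zeta+R$, with $R$ independent of $\zeta$. If $t_n\to t$ and $t_n\zeta+R_n$ converges in law, then $(R_n)$ is tight, and the limit belongs to $\mathcal M_t$. Hence each $\mathcal M_t$ is weakly closed, and $\mathcal S=\{\rho>0:\nu\in\mathcal M_\rho\}$ is closed in $(0,\infty)$.

Substituting one decomposition into another shows that $\mathcal S$ is closed under products. It contains no $\rho>1$. Indeed, $|\hat\nu(t)|\le|\hat\nu(\rho t)|$ for all $t$ would give $|\hat\nu(t)|\ge|\hat\nu(t/\rho^n)|\to1$, which is impossible for a law with a density. If $\mathcal S$ accumulated at $1$, the powers of its elements would be dense in $(0,1)$, and $\nu$ would be self-decomposable. So $1$ is isolated in $\mathcal S$, and we can choose distinct $t_0,\dots,t_k\in I$ with $t_i/t_j\notin\mathcal S$ for all $i\ne j$.

For $i\ne j$, the law of $t_j\zeta$ then lies outside $\mathcal M_{t_i}$. By Hahn--Banach separation in the weak topology, there is a bounded continuous $f_{ij}$ with
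\[
\E f_{ij}(t_j\zeta)\ge1,\qquad \E f_{ij}(t_i\zeta+c)\le-1\quad\text{for all }c\in\R.
\]
Let $E_j=\{z\in\R^n:\sum_lf_{ij}(z_l)>0\text{ for all }i\ne j\}$, and let $Z'\sim\nu^{\otimes n}$. By Chebyshev's inequality, as $n\to\infty$,
\begin{equation}\label{eq:sets}
\Prob[t_jZ'\in E_j]\to1,\qquad \sup_{c\in\R^n}\Prob[t_iZ'+c\in E_j]\to0\quad(i\ne j).
\end{equation}

Take $L=1$, one input, and outputs indexed by $0,\dots,n$. Let $H=\{0,e_0,\dots,ke_0\}$, where $e_0$ is the first unit vector, and let $X=Y$ be uniform on $\{-n,n\}$. Set $\phi(y,\hat y)=0$ if there is a $j\in\{0,\dots,k\}$ with
\begin{equation}\label{eq:success}
|\hat y_0/y-j|<\tfrac12\quad\text{and}\quad(\hat y_1,\dots,\hat y_n)\in E_j,
\end{equation}
and $\phi=1$ otherwise. The parameters $(ie_0,0)$ show that $\J^*(t_i)\to0$ for each $i$.

Any $k$ checkpoints omit some weight $ie_0$. Consider level $t_i$, a weight $i'e_0\ne ie_0$, and arbitrary biases. By \eqref{eq:sets}, condition \eqref{eq:success} holds for some $j\ne i$ with probability $o(1)$. Further, $\hat y_0/Y$ equals $i'+b_0/Y$ plus a term that does not involve $b$ and tends to $0$ in probability. For at least one sign of $Y$, we have $|i'+b_0/Y-i|\ge1$. So \eqref{eq:success} holds with $j=i$ with probability at most $1/2+o(1)$. All estimates are uniform in $b$, and thus $G_k\ge1/2-o(1)$. \qed

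\section{Conclusion}

When a single Gaussian noise level is unknown, \emph{in situ} line searches can compete with global retraining. The main findings are as follows.
\begin{itemize}
\item The worst-case gap of $k$ checkpoints with adjustable biases is exactly $\Delta/k$. One frozen noise sample per checkpoint attains this bound in expectation.
\item Independence of network size is lost without tuning, with a second unknown level, or with a noise law that is not self-decomposable.
\end{itemize}

The study is theoretical, and FROST has not been simulated or run on hardware. The lower bounds use synthetic data, and Theorem~\ref{thm:laws}(b) uses a specially designed loss. Multiplicative noise and hard bounds on the biases are not covered. We also leave open whether a bounded number of lines per checkpoint always serves all levels simultaneously, up to a constant factor in the gap.

\appendix
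\section{Technical details}

\subsection{Proof of Lemma \ref{lem:cont}}\label{app:cont}

Each estimate below is uniform in $w$, and so passes to the infimum.

(i) The difference $|\J_s(w)-\J_{s'}(w)|$ is at most $\sup\phi$ times the total variation distance between $sZ$ and $s'Z$. This tends to $0$ as $s'\to s$, because dilation of a density is continuous in $L^1$.

(ii) The map $z\mapsto M(x,w,z)$ has a Lipschitz constant $C$ that does not depend on $x$ or $w$. Hence $|\J_s(w)^{1/2}-\J_{s'}(w)^{1/2}|\le C|s-s'|(\E\|Z\|^2)^{1/2}$ whenever either term is finite.

(iii) All coordinates of $y-M(x,w,\cdot)$ lie in one finite-dimensional space of polynomials on $\R^N$. On that space, $f\mapsto\E f(sZ)^2$ is a positive definite quadratic form that depends continuously on $s$. Thus $(1-o(1))\J_s(w)\le\J_{s'}(w)\le(1+o(1))\J_s(w)$ as $s'\to s$. \qed

\subsection{Proof of Lemma \ref{lem:max}}\label{app:max}

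We follow Rota \cite{Rota}. Let $(\xi_t)_{t\ge0}$ be the stationary Ornstein--Uhlenbeck process with correlation $e^{-t}$. By reversibility and the Markov property,
\[
U_t:=T_{e^{-t}}g(\xi_t)=\E[g(\xi_0)\mid\xi_u,\ u\ge t]
\]
is a nonnegative reverse martingale, and $\E[U_t\mid\xi_0]=T_{e^{-2t}}g(\xi_0)$. Take maxima over any finite set of times. Doob's inequality, applied to $U_t$ and to $U_t^2$, gives
\[
\E\max_tT_{e^{-2t}}g(\xi_0)\le\E\max_tU_t\le\int_0^\infty\min\Bigl\{1,\frac m\lambda,\frac{Bm^2}{\lambda^2}\Bigr\}\,\mathrm d\lambda=m(2+\log B).
\]
Monotone convergence extends this to the supremum over rational $\rho\in(0,1]$. By Fatou's lemma applied to the Gaussian kernel, $\rho\mapsto T_\rho g(\xi)$ is lower semicontinuous on $[0,1)$. The supremum over $[0,1]$ is therefore the same. \qed

\subsection{Proof of Lemma \ref{lem:spike}}\label{app:spike}

Let $X=\Theta\tau\sqrt{2\log n}\,e_K\in\R^n$, with $K$ uniform on $\{1,\dots,n\}$. With probability tending to one, all noise coordinates have modulus at most $s\sqrt{2\log n}$, while the noise in coordinate $K$ is of constant order. If $s<\tau$, the coordinate of $\tilde X$ with largest modulus thus has sign $\Theta$ with probability tending to one.

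Let $s>\tau$ and put $a=(\tau/s)\sqrt{2\log n}$. Given $\Theta$, the likelihood ratio of $\tilde X/s$ with respect to a standard normal vector $Z'$ is
\[
\Upsilon=\frac1n\sum_{l=1}^ne^{\Theta aZ'_l-a^2/2}.
\]
For independent centered $U_l$ and $1\le\beta\le2$, we have $\E|\sum_lU_l|^\beta\le2\sum_l\E|U_l|^\beta$ \cite{vBE}. Choosing $1<\beta<\min\{2,s^2/\tau^2\}$ gives
\[
\E|\Upsilon-1|^\beta\le8n^{1-\beta}e^{\beta(\beta-1)a^2/2}=8n^{(\beta-1)(\beta\tau^2/s^2-1)}\to0 .
\]
Both conditional laws therefore approach that of pure noise in total variation. \qed

\subsection{Verification of Example \ref{ex:gift}}\label{app:example}

Call $w$ \emph{symmetric} if all hidden neurons have the same incoming weight $\beta/n$, bias $a$ and outgoing weight $u/n$. Let $c$ be the output bias. The function $\J_s$ is invariant under permutations of the hidden neurons. At a symmetric point, its gradient and all $s$-derivatives of that gradient are therefore symmetric.

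Put $S=\beta\Xi+a$. The output of a symmetric network has mean
\begin{equation}\label{eq:cubic}
c+u\bigl[S^3+3(s^2-s_-^2+s^2\beta^2/n^2)S\bigr]
\end{equation}
given $\Xi$. As $n\to\infty$, its expected conditional variance tends to $s^2$, locally uniformly in $(\beta,a,u,c)$. On the symmetric subspace, $\J_{s_+}$ thus converges locally uniformly to
\[
s_+^2+\E\bigl(Y-c-u(S^3+3\theta S)\bigr)^2 .
\]
Comparing coefficients shows that, for $B>0$, the last term vanishes only at $\pm(1,0,B,0)$. So for large $n$ the restriction of $\J_{s_+}$ has a local minimizer $\hat w$ near $(1,0,B,0)$, with $\J_{s_+}(\hat w)\le s_+^2+\eta$. Its gradient is both symmetric and orthogonal to the symmetric subspace, and hence zero.

The output noise gives $\J^*(s)\ge s^2$. Therefore $\hat w$ is within $\eta$ of optimal. By \eqref{eq:freeze}, its frozen line has expected gap at most $s_+^2+\eta-s_-^2=\theta+\eta$ at every level.

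It remains to show that all symmetric networks are poor at $s_-$. Write \eqref{eq:cubic} at that level as $\sum_{i=0}^3c_i\Xi^i$. Then $c_3=u\beta^3$, $c_2=3u\beta^2a$ and $c_1=3u\beta(a^2+s_-^2\beta^2/n^2)$. For large $n$, these satisfy
\[
3c_1c_3-c_2^2=9s_-^2c_3^2/n^2\le\theta c_3^2 .
\]
The cubics with $3c_1c_3-c_2^2\le\theta c_3^2$ form a closed cone, which does not depend on $n$ or $B$. It does not contain $\Xi^3+3\theta\Xi$, so that cubic has some $L^2$-distance $d>0$ from it. Every symmetric $w$ consequently has $\J_{s_-}(w)\ge B^2d^2$, while $\J^*(s_-)\le s_+^2+\eta$. Choose first $B$ with $B^2d^2\ge C+s_+^2+\eta$, and then $n$ large. \qed

\end{document}
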